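# DENSITIES OF ADDITIVE FUNCTIONALS OF FRACTIONAL BROWNIAN MOTION AND THE TUDOR–VIENS CONDITION

Claude

*Autonomous unpublished manuscript*

Let $B$ be a fractional Brownian motion with any Hurst parameter $H\in(0,1)$. We prove that, for every locally bounded Borel function $f$, the law of $\int_0^1f(B_t)\,dt$ is absolutely continuous apart from at most one atom. For Hölder functions of polynomial growth, we give a sharp condition on flatness at the origin under which the density is smooth. Weighted versions of these results apply to the anti-concentration condition used by Tudor and Viens in drift estimation. For $H<1/2$, we determine exactly which Lipschitz drifts of power growth satisfy that condition, and with which exponent.

**1. Introduction.** Likelihood inference for equations driven by fractional Brownian motion (fBm) leads to weighted additive functionals of the noise. Consider

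$$X_t=\theta\int_0^tb(X_s)\,ds+B_t,$$

where $b$ is Lipschitz. The observed information on $\theta$ is $\int_0^tQ_s^2\,ds$, where $Q$ is a weighted fractional integral or derivative of $b(X)$. Tudor and Viens [14] base their study of the maximum likelihood estimator on the following property of $Q$ under $\theta=0$.

(C$_\gamma$) There are $t_0,K_b>0$ such that $\mathbf P(|Q_t|/\sqrt t<\varepsilon)\le K_b\,\varepsilon\,t^{\gamma H}$ for all $t\ge t_0$ and $\varepsilon>0$.

Their condition (C) is (C$_\gamma$) for some $\gamma<1/(1+H)$. For $H<1/2$ they verify it by Malliavin calculus when $|b'|$ is bounded below and $b''$ decays at a suitable power rate ([14], Proposition 2). They also state it for a class of asymptotically linear drifts ([14], Lemma 3). To see how far these statements can be improved, one has to understand the law of

$$F=\int_0^1f(B_t)w(t)\,dt\tag{1}$$

when $f$ is neither monotone nor smooth.

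This question has a long history. For Brownian motion one has Markovian tools, starting with Kac [7]. For other Gaussian processes, the closest earlier work is the stratification method of Davydov, Lifshits and Smorodina [4], which treats classes of integral functionals and sojourn times, together with the Bouleau–Hirsch criterion [1]. The usual Malliavin criteria for bounded or smooth densities require higher derivatives and inverse moments [12]; see [15] for recent work at low regularity. For the time spent positive by fBm, the density has been expanded around $H=1/2$ in [13]. For $H\neq1/2$, we know of no result covering all bounded Borel integrands, nor of a smoothness criterion for general Hölder integrands.

For $f$ continuous near $0$, define

$$\omega_f(r)=\min\Big(\operatorname*{osc}_{[0,r]}f,\ \operatorname*{osc}_{[-r,0]}f\Big),\qquad \operatorname{fl}(f)=\limsup_{r\downarrow0}\,r^{1/H}\log\frac1{\omega_f(r)}\in[0,\infty].$$

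We obtain three results.

- For all $H$, all locally bounded Borel $f$, and all positive continuous integrable $w$, the law of $F$ is absolutely continuous apart from at most one atom (Theorem 1).
- If $f$ has polynomial growth, is Hölder near $0$ and satisfies $\operatorname{fl}(f)=0$, then $F$ has a smooth density for power-type weights. The condition $\operatorname{fl}(f)=0$ is necessary when $f\ge f(0)$. A class of discontinuous integrands is also covered (Theorem 2).
- Let $H<1/2$, and let $b$ be Lipschitz with $|b(x)|\asymp|x|^\alpha$ at infinity, where $0<\alpha\le1$. Then (C$_\gamma$) holds *if and only if* $\gamma\ge1-\alpha$ and either $b(0)\ne0$ or $\operatorname{fl}(b)<\infty$. For $H>1/2$ we prove a sufficient condition (Theorem 3).

Thus monotonicity and second derivatives can be dispensed with. On the other hand, the smooth drift $xe^{-|x|^{-\beta}}$, with $H<1/2$ and $\beta>1/H$, violates (C$_\gamma$) for every $\gamma$. Lemma 3 of [14] therefore needs an additional hypothesis.

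Our method never differentiates $F$. To estimate $\mathbf Ee^{i\xi F}$, we raise the path slightly and lower it again at the stopping time when $F$ has changed by $\pm\pi/|\xi|$. This reverses the phase. Since $H<1$, the path can be moved quickly enough while its law barely changes. We do this in many conditionally independent blocks.

Several ingredients are borrowed. Adapted shifts controlled by Girsanov's theorem are familiar from generalized couplings [2], and Gaussian smoothing of rough integrands from regularization by noise [3, 8]. Proving absolute continuity through an approximation that depends on the frequency follows [5, 6]. Our lower bound uses the link between persistence and the location of an extremum, as in [10].

Section 2 collects facts on fBm. Section 3 contains the main Fourier estimate. Section 4 treats densities, and Section 5 treats (C$_\gamma$). Three technical proofs are in the Appendix.

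**2. Preliminaries on fBm.** Positive constants $c,C$ may change from line to line. We use standard Gaussian inequalities from [9].

Let $(\mathcal F_s)$ be the Brownian filtration in the Mandelbrot–Van Ness representation of $B$. For $0\le s\le t$, put $m_s(t)=\mathbf E[B_t|\mathcal F_s]$. The process $B-m_s$ on $[s,\infty)$ is independent of $\mathcal F_s$, and

$$B_t-m_s(t)\sim N(0,\sigma(t-s)^2),\qquad\sigma(v)=c_Hv^H.$$

For fixed $t$, the martingale $s\mapsto m_s(t)$ has independent increments, so this conditional law also holds at stopping times.

If $Y$ is any of $B$, $m_s$, $B-m_s$, and $I$ is an interval in its domain, the Sudakov–Fernique and Borell inequalities give

$$\mathbf P\big(\operatorname{osc}_IY>x|I|^H\big)\le Ce^{-cx^2}.\tag{2}$$

The small ball estimate of [11] states that, for $r\le1$,

$$e^{-Cr^{-1/H}}\le\mathbf P\Big(\sup_{[0,1]}|B|\le r\Big)\le e^{-cr^{-1/H}}.\tag{3}$$

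By the spectral representation, a function $k$ with $k(0)=0$ has squared Cameron–Martin norm

$$C_H\int_{\mathbb R}|y|^{2H-1}|\widehat{k'}(y)|^2\,dy.\tag{4}$$

This is at most $C\|k\|^2_{W^{p,2}(\mathbb R)}$, where $p=H+1/2$.

We write $f_h(x)=\mathbf Ef(x+h\mathcal N)$ with $\mathcal N$ standard normal. We fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We also fix Littlewood–Paley kernels $K_\Xi=\Xi K_1(\Xi\,\cdot)$, for dyadic $\Xi$, with $\widehat K_\Xi$ supported in $\{\Xi\le|\xi|\le4\Xi\}$.

**3. The characteristic function of an additive functional.** Let $n$ be a large real number and put $\Xi=n^a$. The large constant $a$ is chosen in the proofs and depends only on $H$.

An interval of length at most $1$ is an *interval of variation* if it contains two subintervals, each of length at least $1/n$, on which the averages of $f$ differ by at least $1/n$. Intervals are *separated* if their mutual distances are at least $1/n$.

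HYPOTHESIS. Throughout this section:

- $f$ is Borel and $|f|\le n$.
- On $J=[t_1,t_2]\subset(0,1)$ we have $1/n\le w\le n$, and $w(t)\le2w(s)$ whenever $|t-s|\le1/n$.
- $F-\int_Jf(B_t)w(t)\,dt$ is a measurable function of the path outside $J$.
- $(U_i)$ is a family of separated intervals of variation in $[-n,n]$.

Let $V$ be the number of $i$ for which $B([t_1,t_2-1/n])$ contains the $1/n$-neighborhood of $U_i$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly in these data.

PROPOSITION 1. *For every $A>0$ there is $c_A>0$ such that the following holds for $n\ge n_0(H,A)$. One can realize $B$ together with a process $R$ and an event $\Gamma\in\sigma(R)$ so that $\mathbf E|B_t-R_t|\le1/n$ for all $t$, and*

$$\big|\mathbf E[e^{i\xi F}|R]\big|\le\Xi^{-A}\quad\text{on }\Gamma,\qquad\Xi\le|\xi|\le4\Xi,\tag{5}$$

$$\mathbf P(V\ge M,\ \Gamma^c)\le\Xi^{-A}+2\,\Xi^{-c_AM},\qquad M=1,2,\dots\tag{6}$$

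The proof rests on two lemmas. Set

$$\nu=\frac{1-H}4,\qquad\delta=\Xi^{-1+\nu},\qquad\eta=\frac\pi\Xi,\qquad d=n^{-4/H},$$

$$\Delta_t=\int_{t_1}^t\big(f(B_s+\delta)-f(B_s)\big)w(s)\,ds.$$

A *block* is an interval $[3jd,3(j+1)d]$ contained in $J$, and its *core* is its middle third. A core is *active* if $\Delta$ oscillates by at least $2\eta$ on it. Let $N$ be the number of active cores.

LEMMA 1. *If $a$ and $n$ are large, one can realize $B$ together with a process $R$ such that $\mathbf E|B_t-R_t|\le1/n$, the cores are active independently given $R$, and*

$$\big|\mathbf E[e^{i\xi F}|R]\big|\le\exp\big(1-\mathbf E[N|R]\big),\qquad\Xi\le|\xi|\le4\Xi.$$

PROOF. *Step 1: independent local noises.* Let $g_q(t)=t^{q-1}e^{-t}\mathbf 1_{t>0}/\Gamma(q)$, so that $\widehat g_q(y)=(1+iy)^{-q}$. For independent two-sided Brownian motions $W^j$, put $Y^j_x=\int g_p(x-s)\,dW^j_s$. Take a smooth $\chi$ supported in $(0,3)$ and equal to $1$ on $[1/2,5/2]$. Summing over the blocks, define

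$$Z_t=c_0d^H\sum_j\chi(t/d-3j)\,Y^j_{t/d-3j}.$$

We claim that, for small $c_0=c_0(H)$, the covariance of $B$ dominates that of $Z$. By scaling we may take $d=1$.

The map $(y_j)\mapsto\sum_j(\chi y_j)(\cdot-3j)$ is bounded from $\ell^2(W^{q,2})$ to $W^{q,2}$ for $q=0$ and $q=2$, because the supports are disjoint. By interpolation it is bounded for $q=p$. Convolution with $g_p$ is an isometry from $L^2$ to $W^{p,2}$. By (4), the composition of these maps is therefore bounded from $\ell^2(L^2)$ into the Cameron–Martin space of $B$. By duality, any linear combination of values of $Z$ has variance at most $Cc_0^2$ times that of the same combination for $B$. This proves the claim.

We may thus write $B=R+Z$, where $R$ is a continuous Gaussian process independent of the $W^j$. Moreover $\mathbf E|Z_t|\le Cn^{-4}$. Given $R$, the paths in different blocks are independent. Up to a function of $R$, the variable $F$ is the sum of the integrals $G_j$ of $f(B)w$ over the blocks.

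*Step 2: a stopped shift.* Condition on $R$ and fix a block. Use the time variable $x=t/d-3j$, so that the core is $[1,2]$. Let $\tau$ be the first $x\in[1,2]$ at which $\Delta$ has moved by $\pi/|\xi|$ from its value at the start of the core, with $\tau=2$ if there is none. This is a stopping time of $W^j$. Put $\ell=\Xi^{-1-\nu}$ and

$$k(x)=\psi\big((x-1)/\ell\big)-\psi\big((x-\tau)/\ell\big).$$

Then $k=g_p*\vartheta$, where $\vartheta=g_{2-p}*(1+\partial)^2k$ is adapted. Since $|\widehat k(y)|\le C\min(1,|y|^{-1},\ell^{-1}y^{-2})$, we have the deterministic bound $\|\vartheta\|_2\le C\ell^{-H}$.

Adding the drift $\delta\vartheta/(c_0d^H)$ to $W^j$ replaces $B$ by $B+\delta k$ in the block. Let $G_j'$ be the resulting integral. The drift has $L^2$ norm at most

$$C\delta n^4\ell^{-H}\le Cn^4\Xi^{-2\nu}.$$

An adapted drift of norm at most $\kappa_0\le1$ has a Girsanov density within $(e^{\kappa_0^2}-1)^{1/2}\le2\kappa_0$ of $1$ in $L^2$. Hence

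$$\big|\mathbf E[e^{i\xi G_j'}-e^{i\xi G_j}|R]\big|\le Cn^4\Xi^{-2\nu}.$$

*Step 3: cancellation.* Outside two intervals of length $\ell$ we have $k=\mathbf 1_{[1,\tau]}$. If the core is active, it follows that $G_j'-G_j=\pm\pi/|\xi|+O(n^2\ell)$, and so $|e^{i\xi G_j}+e^{i\xi G_j'}|\le Cn^2\Xi^{-\nu}$. Consequently

$$\big|\mathbf E[e^{i\xi G_j}|R]\big|\le1-\mathbf P(\text{core }j\text{ is active}\,|R)+Cn^4\Xi^{-\nu}.$$

For large $a$ the last term is at most $d$. There are at most $1/d$ blocks, and multiplying over them proves the lemma. □

The next lemma says that a path which crosses intervals of variation activates many cores. It is proved in Section A.1.

LEMMA 2. *Let $a=a(H)$ be large enough. For every $A$ there is $c_A>0$ such that, for $n\ge n_0(H,A)$ and all $M\ge1$,*

$$\mathbf P(V\ge M,\ N<n^{1-H})\le n^{-A}+2n^{-c_AM}.$$

PROOF OF PROPOSITION 1. Let $\Gamma=\{\mathbf E[N|R]\ge n^{1-H}/2\}$. Lemma 1 gives (5). Conditional independence gives $\mathbf E[2^N|R]\le e^{\mathbf E[N|R]}$, so

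$$\mathbf P(\Gamma^c,\ N\ge n^{1-H})\le(\sqrt e/2)^{n^{1-H}}.$$

Now (6) follows from Lemma 2, applied with $aA+1$ in place of $A$. □

**4. Existence and smoothness of the density.** In this section $F$ is given by (1), and $w$ is positive, continuous and integrable on $(0,1)$.

4.1. *Borel integrands.* Let $\Omega_f$ be the event that $f$ is not almost everywhere constant on $B([0,1])$.

THEOREM 1. *Let $H\in(0,1)$, and let $f$ be Borel and locally bounded. Then $\mathbf P(F\in\cdot\,,\Omega_f)$ is absolutely continuous.*

*If $f$ is not a.e. constant in any neighborhood of $0$, then $F$ has a density. Otherwise its law is the sum of one atom and an absolutely continuous measure.*

In particular, the time spent by fBm in an arbitrary Borel set has no singular continuous component in its law.

PROOF. *Step 1: localization.* By working on $\{\sup|B|<m\}$ and letting $m\to\infty$, we may assume that $f$ is bounded.

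Take a rational interval $U=[x_1,x_2]$ of length at most $1$ on which $f$ is not a.e. constant. Take also rational numbers $y_1<x_1$, $y_2>x_2$ and $s,t\in(0,1)$. Put

$$\Psi(B)=\big(1\wedge(y_1-B_s)_+\big)\big(1\wedge(B_t-y_2)_+\big).$$

Countably many events $\{\Psi(B)>0\}$ of this form cover $\Omega_f$. It is therefore enough to show that $\mu=\mathbf E[\Psi(B);F\in\cdot\,]$ is absolutely continuous.

*Step 2: summing over frequencies.* Fix a compact interval $J\subset(0,1)$ with $s,t$ in its interior. For large $n$, the Hypothesis of Section 3 holds with the single interval $U$, and $V\ge1$ on $\{\Psi(B)>0\}$.

Apply Proposition 1 with $A=2$ and $M=1$. The measure $\mu'=\mathbf E[\Psi(R)\mathbf 1_\Gamma;F\in\cdot\,]$ satisfies

$$\|\mu-\mu'\|_{TV}\le C/n+\mathbf P(V\ge1,\Gamma^c)\le C\,\Xi^{-c}.$$

By (5), $\|K_\Xi*\mu'\|_\infty\le C/\Xi$. Since $F$ is bounded and $K_1$ decays rapidly, also $\|K_\Xi*\mu'\|_1\le C/\Xi$. Thus $\|K_\Xi*\mu\|_1\le C\,\Xi^{-c}$. This is summable over dyadic $\Xi$, so $\mu$ has a density.

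*Step 3: the atom.* Almost surely, $B([0,1])$ contains a neighborhood of $0$. Hence $\mathbf P(\Omega_f)=1$ unless $f$ equals some constant $f_*$ a.e. near $0$. In that case $\mathbf P(\Omega_f^c)>0$ by (3). Since $B$ spends no time in a fixed null set, $F=f_*\int w$ almost surely on $\Omega_f^c$. □

4.2. *Smooth densities.* We now impose a condition which holds for all weights $t^{q}(1-t)^{q'}$.

(W) $w$ is positive and $C^1$ on $(0,1)$, and $t(1-t)|w'(t)|/w(t)$ is bounded.

THEOREM 2. *Let $H\in(0,1)$, let $w$ be integrable and satisfy* (W)*, and let $f$ be Borel with polynomial growth. Then $F$ has a $C^\infty$ density, bounded together with all its derivatives, in each of the following cases.*

(i) *For small $x\ne0$, the function $f$ has constant sign on each side of $0$, and $|x|^{a_2}\le|f(x)|\le|x|^{a_1}$ for some $0<a_1\le a_2$.*

(ii) *$f$ is Hölder near $0$ and $\operatorname{fl}(f)=0$.*

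*Conversely, if $f$ is Hölder near $0$, $f\ge f(0)$ on $\mathbb R$, and $\operatorname{fl}(f)>0$, then $F$ has no $C^\infty$ density on $\mathbb R$.*

For example, $\int_0^1|B_t|^q\,dt$ has a smooth density for every $q>0$. For $f(x)=e^{-|x|^{-\beta}}$, the density is smooth exactly when $\beta<1/H$.

We need three lemmas. The first does not require $w$ to be integrable.

LEMMA 3. *Assume* (W) *and $|f(x)|\le C_0(1+|x|)^{C_0}$. Assume that $F-\int_Jf(B)w$ is a function of the path outside $J$, for every compact interval $J\subset(0,1)$. There is $\zeta=\zeta(H,w)\in(0,1)$, and for each $A$ an integer $M=M(H,A)$, with the following property.*

*Let $n\ge n_0(H,w,C_0,A)$ and $r_\pm\le1$. Suppose that each of $[n^{-\zeta},r_+]$ and $[-r_-,-n^{-\zeta}]$ contains $M$ separated intervals of variation. Put*

$$E=\{-r_--n^{-\zeta}\le B\le r_++n^{-\zeta}\text{ on }[0,1]\}.$$

*Then there is an event $\Gamma$ such that*

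$$\sup_{\Xi\le|\xi|\le4\Xi}\big|\mathbf E[e^{i\xi F};\Gamma]\big|\le\Xi^{-A},\qquad\mathbf P(\Gamma^c\setminus E)\le\Xi^{-A}.\tag{7}$$

PROOF. By (W), the weight satisfies the Hypothesis on $J=[n^{-c},1-n^{-c}]$ for some small $c=c(w)$. Put $\zeta=cH/2$. Truncating $f$ at $\pm n$ in the integral over $J$ changes $F$ only on a negligible event.

By (2), outside a negligible event, $B$ oscillates by less than $n^{-\zeta}/2$ on $[0,n^{-c}]$ and on $[1-2n^{-c},1]$. In that case $E^c$ implies $V\ge M$. Apply Proposition 1 with $A+1$, and choose $M$ so that $c_{A+1}M\ge A+1$. □

The other two lemmas are proved in Sections A.2 and A.3. Each has a mirror image for the negative half-line.

LEMMA 4. *Fix $M$, $\zeta\in(0,1)$, $\beta\in(0,1]$ and $0<a_1\le a_2$. Let $n$ be large in terms of these constants, and let $r\le1$. Then $[n^{-\zeta},r]$ contains $M$ separated intervals of variation in each of the following cases.*

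(a) *We have $r\ge1/\log n$, and on $[n^{-\zeta/10},1/\log n]$ the function $f$ has constant sign and satisfies $x^{a_2}\le|f(x)|\le x^{a_1}$.*

(b) *We have $|f(x)-f(y)|\le n^{\beta\zeta/4}|x-y|^\beta$ on $[0,r]$, and $\operatorname{osc}_{[0,r]}f\ge n^{-\beta\zeta/4}$.*

LEMMA 5. *For small $r$ and $0<s\le e^{-r^{-1/H}}$,*

$$\mathbf P\big(-s^H\le B\le r\text{ on }[0,1],\ B\ge0\text{ on }[s,1]\big)\ge c\,s^{4/3}e^{-Cr^{-1/H}},$$

*where the constants depend only on $H$.*

PROOF OF THEOREM 2. Fix $A$ and take

$$r_\pm=r_n=\varsigma(\log n)^{-H}.\tag{8}$$

By (3), $\mathbf P(E)\le\Xi^{-A}$ for large $n$, provided that $\varsigma=\varsigma(H,A)$ is small.

In case (i), Lemma 4(a) applies on both sides of $0$. In case (ii) we have $\omega_f(r_n)=n^{-o(1)}$, so Lemma 4(b) applies. By (7), $|\mathbf Ee^{i\xi F}|\le3\,\Xi^{-A}$ for $\Xi\le|\xi|\le4\Xi$ and all large $\Xi$. Since $A$ is arbitrary, Fourier inversion gives the first assertion.

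For the converse, subtract a constant so that $f(0)=0$ and $F\ge0$. There are $c>0$ and arbitrarily small $r$ such that $|f|\le e^{-cr^{-1/H}}$ on one side, say on $[0,r]$. Lemma 5 with $s=e^{-r^{-1/H}}$ then gives $\mathbf P(F\le Cs^{c'})\ge s^{C'}$ along a sequence $s\to0$. A smooth density supported in $[0,\infty)$ vanishes to infinite order at $0$, which contradicts this bound. □

**5. The range of condition (C).** Let $H\ne1/2$ and $w(s)=s^{1/2-H}(1-s)^{-1/2-H}$. Assume that $b$ is Lipschitz and that, for some $\alpha\in(0,1]$,

$$c|x|^\alpha\le|b(x)|\le C|x|^\alpha\qquad\text{for large }|x|.\tag{9}$$

Put $\lambda=t^H$ and $f(x)=\lambda^{-\alpha}b(\lambda x)$. By self-similarity and formulas (26) and (53) of [14], $Q_t/\sqrt t$ has the law of a fixed nonzero multiple of $\lambda^{\alpha-1}F_\lambda$, where

$$F_\lambda=\begin{cases}\displaystyle\int_0^1f(B_s)w(s)\,ds,&H<1/2,\\[2ex] \displaystyle\int_0^1\big(f(B_s)-f(B_1)\big)w(s)\,ds+c'_Hf(B_1),&H>1/2,\end{cases}$$

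and $c_H'$ is a real constant.

THEOREM 3. *Let $b$ be Lipschitz and satisfy* (9).

(i) *If $H<1/2$, then* (C$_\gamma$) *holds if and only if $\gamma\ge1-\alpha$ and either $b(0)\ne0$ or $\operatorname{fl}(b)<\infty$.*

(ii) *If $H>1/2$ and $\operatorname{fl}(b)<\infty$, then* (C$_\gamma$) *holds for every $\gamma\ge1-\alpha$.*

REMARK 1. Let $H<1/2$. Among the drifts of Theorem 3 that satisfy the condition at the origin, (C) holds exactly when $\alpha>H/(1+H)$. Every drift in Proposition 2 of [14] satisfies (C$_0$).

The drift $b(x)=xe^{-|x|^{-\beta}}$ satisfies (C$_0$) if $0<\beta\le1/H$, and satisfies no (C$_\gamma$) if $\beta>1/H$. Since $xb(x)>0$ for $x\ne0$ and $b(x)/x\to1$ at infinity, the second case contradicts Lemma 3 of [14] as stated.

REMARK 2. We do not claim necessity in (ii). Also, failure of (C) does not by itself imply that the maximum likelihood estimator is inconsistent.

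PROOF OF THEOREM 3. *Step 1: a uniform Fourier estimate.* Assume that $\operatorname{fl}(b)<\infty$, or that $H<1/2$ and $b(0)\ne0$. For $\lambda\ge1$ we have $|f(x)|\le C(1+|x|)$ uniformly in $\lambda$. Take $\zeta$ and $M$ from Lemma 3, and $\varsigma$ from (8), all with $A=2$.

We claim that there are $\lambda_0,\Xi_0$ with the following property. For all $\lambda\ge\lambda_0$ and $\Xi\ge\Xi_0$, one can choose $r_\pm$ so that (7) holds and

$$\mathbf P(E)\le\Xi^{-2}\qquad\text{or}\qquad|F_\lambda|\ge\Xi^{-1/2}\text{ on }E.\tag{10}$$

Suppose first that $\lambda\ge n^{\zeta/8}$. By (9) and continuity, Lemma 4(a) applies with $a_1=\alpha/2$ and $a_2=2\alpha$. The choice $r_\pm=r_n$ gives the first alternative.

Suppose next that $\lambda<n^{\zeta/8}$. Then $f$ has Lipschitz constant at most $n^{\zeta/4}$. If $\operatorname{fl}(b)<D<\infty$, then for large $n$

$$\omega_f(r_n)\ge n^{-\zeta/8}\,\omega_b(\lambda_0r_n)\ge n^{-\zeta/8-D(\lambda_0\varsigma)^{-1/H}}\ge n^{-\zeta/4},$$

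provided that $\lambda_0$ was chosen large. Lemma 4(b) applies with $\beta=1$, and the first alternative holds again.

It remains to treat $\lambda<n^{\zeta/8}$ when $H<1/2$ and $b(0)\ne0$. On each side of $0$, let $y_\pm$ be the nearest point at which $|b(y_\pm)-b(0)|=|b(0)|/4$. Take $\lambda_0\ge|y_\pm|$ and $r_\pm=|y_\pm|/\lambda$. Lemma 4(b) applies once more. On $E$,

$$|b(\lambda B_s)-b(0)|\le|b(0)|/4+C\lambda n^{-\zeta}\le|b(0)|/2,\qquad0\le s\le1.$$

Hence $|F_\lambda|\ge c\lambda^{-\alpha}\ge\Xi^{-1/2}$ on $E$. This proves the claim.

*Step 2: sufficiency.* Choose a Schwartz function $\varphi\ge\mathbf 1_{[-1,1]}$ whose Fourier transform has compact support. Put $\varphi_\varepsilon=\varphi(\cdot/\varepsilon)$ and decompose it into Littlewood–Paley pieces.

The low-frequency part is bounded by $C\varepsilon\Xi_0$. The piece $K_\Xi*\varphi_\varepsilon$ vanishes unless $\varepsilon\Xi\le C$. Its Fourier transform has $L^1$ norm at most $C\varepsilon\Xi$, and

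$$|K_\Xi*\varphi_\varepsilon(y)|\le C\varepsilon\Xi\,(1+\Xi|y|)^{-4}.$$

Split its expectation at $F_\lambda$ over $\Gamma$, $\Gamma^c\setminus E$ and $\Gamma^c\cap E$. By (7) and (10), each part is at most $C\varepsilon/\Xi$ in absolute value. Summing over dyadic $\Xi$ gives

$$\mathbf P(|F_\lambda|<\varepsilon)\le C\varepsilon,\qquad\lambda\ge\lambda_0,\ \varepsilon>0.$$

This is (C$_{1-\alpha}$), which implies (C$_\gamma$) for all larger $\gamma$.

*Step 3: necessity.* Let $H<1/2$ and assume (C$_\gamma$). Since $|F_\lambda|\le C(1+\sup|B|)$, there is $C_1$ such that $\mathbf P(|F_\lambda|<C_1)\ge1/2$ for all $\lambda\ge1$. Thus $1/2\le C\lambda^{\alpha-1+\gamma}$ for large $\lambda$, and $\gamma\ge1-\alpha$.

Suppose that $b(0)=0$ and $\operatorname{fl}(b)=\infty$. Fix $t\ge t_0$ and a large constant $D$. For arbitrarily small $r$, with $s=e^{-Dr^{-1/H}}$, we have $|f|\le s^{3/2}$ on one side, say on $[0,r]$. On the event of Lemma 5,

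$$|F_\lambda|\le Cs^H\int_0^sw+Cs^{3/2}\le Cs^{3/2}.$$

That event has probability at least $cs^{4/3+C'/D}$, where $C'$ depends only on $H$. If $C'/D<1/6$, this is not $O(s^{3/2})$, contrary to (C$_\gamma$). □

## APPENDIX

**A.1. Proof of Lemma 2.** Constants depend only on $H$ unless indicated otherwise. We use the filtration of Section 2.

*Step 1: a point and a scale for each interval.* Fix $U=U_i$ and $\kappa\in(1,1/H)$. Put $\rho=n^{-4}$ and $h_0=\sigma(n^{-5/H})$.

On an interval of length at least $1/n$, the averages of $f$ and $f_\rho$ differ by at most $2n^2\rho$. Hence $|f_\rho'(x)|\ge1/(2n)$ for some $x\in U$. Consider

$$\Theta(y,h')=(h')^\kappa e^{-|y-x|/\rho}|f_{h'}'(y)|,\qquad y\in\mathbb R,\ 0<h'\le h_0.$$

The function $f_\rho'$ is a Gaussian average of $f_{h_0}'$, and $\mathbf Ee^{|\mathcal N|}<3$. Therefore $\sup\Theta\ge h_0^\kappa/(6n)$. On the other hand, $\Theta(y,h')\le n(h')^{\kappa-1}e^{-|y-x|/\rho}$.

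It follows that $\Theta$ attains its maximum at some $(z,h)$, and that, with $\Lambda=|f_h'(z)|$,

$$n^{-C}\le h\le h_0,\qquad|z-x|\le C\rho\log n,\qquad\Lambda\ge1/(6n),$$

$$|f_{h'}'(y)|\le\Lambda\,(h/h')^\kappa e^{|y-z|/\rho},\qquad y\in\mathbb R,\ h'\le h.\tag{11}$$

For $h'\in[3h/4,h]$, write $f_{h'}'$ as a Gaussian average of $f_{h/2}'$ and differentiate the kernel. Using (11) and $h\le\rho$, we obtain

$$|f_{h'}'(y)-f_h'(z)|\le C\Lambda\,\frac{|y-z|+h-h'}h,\qquad|y-z|\le h.$$

So there is $\epsilon=\epsilon(H)>0$ such that

$$|f_{h'}'(y)-f_h'(z)|\le\Lambda/2\quad\text{if }|y-z|\le3\epsilon h\text{ and }(1-\epsilon)h\le h'\le h.\tag{12}$$

Define $u$ by $\sigma(u)=h$, and put $u'=u(\log n)^{-2/H}$. Then $n^{-C}\le u\le n^{-5/H}$. We choose $a$ so large that

$$\delta\le\epsilon h,\qquad2\eta\le\delta\Lambda u'/(8n).\tag{13}$$

The quantities $z,h,\Lambda,u,u'$ depend on $i$. There are at most $Cn^2$ points $z_i$. They are at least $1/(2n)$ apart, and $z_i$ lies within $1/n$ of $U_i$.

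*Step 2: a first-passage estimate.* A *window* for $z$ is an interval $[s,s+u]$, with $s\in u\mathbb Z$, that is contained in a core. Write $I=[e',e]=[s+u-u',s+u]$. The window *succeeds* if $\operatorname{osc}_I\Delta\ge2\eta$, in which case its core is active. We claim that

$$\mathbf P(\text{success}\,|\mathcal F_s)\ge c(\log n)^{-4/H}\quad\text{on }\Big\{\sup_I|m_s-z|\le2\epsilon h\Big\}.\tag{14}$$

On this event, (12) and (13) give

$$\big|\mathbf E[\Delta_e-\Delta_{e'}|\mathcal F_s]\big|=\Big|\int_Iw(t)\int_0^\delta f'_{\sigma(t-s)}(m_s(t)+y)\,dy\,dt\Big|\ge\tfrac14\delta\Lambda u'w(s).$$

Let $\tau$ be the first $t\in I$ with $|\Delta_t-\Delta_{e'}|=2\eta$, with $\tau=e$ if there is none. Put $Y^*=\sup_I\exp(|B-z|/\rho)$. By (2), $\mathbf E[(Y^*)^2|\mathcal F_s]\le C$.

On $\{\tau<t\}$, inequality (11) and Jensen's inequality give

$$\big|\mathbf E[f(B_t+\delta)-f(B_t)|\mathcal F_\tau]\big|\le C\delta\Lambda\Big(\frac u{t-\tau}\Big)^{\kappa H}\mathbf E[Y^*|\mathcal F_\tau].$$

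Since $\kappa H<1$, we can integrate in $t$. The Cauchy–Schwarz inequality then yields

$$\tfrac14\delta\Lambda u'w(s)\le2\eta+C\delta\Lambda u\,w(s)\,\mathbf P(\tau<e|\mathcal F_s)^{1/2}.$$

By (13), the term $2\eta$ is at most half of the left side. So the probability is at least $c(u'/u)^2$, which is (14).

*Step 3: windows near $z$.* Call a window *near* if $|m_s(s+u)-z|\le\epsilon h$. This event belongs to $\mathcal F_s$.

Let $s'\le s-u$. Given $\mathcal F_{s'}$, the variable $m_s(s+u)$ is Gaussian with mean $m_{s'}(s+u)$ and variance

$$\sigma(s+u-s')^2-\sigma(u)^2\asymp(s-s')^{2H}.\tag{15}$$

Therefore

$$\mathbf P(\text{near}\,|\mathcal F_{s'})\le C\big(u/(s-s')\big)^H.\tag{16}$$

Put $q=\lceil(\log n)^2(d/u)^{1-H}\rceil$. List the near windows for $z$ in time order, and divide them into consecutive *runs* of $q$ windows. Outside a negligible event, the following hold for every $z_i$.

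1. In each window, $\operatorname{osc}_Im_s\le\epsilon h$.
2. No core contains more than $q$ near windows.
3. Every complete run contains a success.

There are at most $n^C$ windows in all, so union bounds are harmless. Property 1 follows from (2).

For property 2, (16) shows that, at the start of any window, the conditional expected number of near windows remaining in its core is at most $C(d/u)^{1-H}$. Repeated use of Markov's inequality bounds the probability of exceeding $q$ by $Ce^{-c(\log n)^2}$.

For property 3, (14) shows that a run satisfies property 1 and contains no success with probability at most $(1-c(\log n)^{-4/H})^q$. This is negligible because $q\ge n^{(1-H)/H}$.

*Step 4: trials after a hitting time.* Put $L=\lfloor\log_2n\rfloor$ and $v_k=2^kn^{-3/H}$. Let $T_1$ be the first time from $t_1$ on at which $B$ visits $\{z_i\}$. Let $T_j'$ be $T_j$ rounded up to $v_0\mathbb Z$, and let $T_{j+1}$ be the first visit from $T_j'+v_L$ on.

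Each interval $[T_j,T_j'+v_L]$ has length at most $2n^{-2/H}$. Outside a negligible event, $B$ oscillates by less than $1/(2n)$ on every subinterval of $[0,2]$ of that length. Each such interval then contains visits to only one $z_i$, so $V\ge M$ implies $T_M\le t_2-1/n$.

Whenever $j\le M$ and $T_j\le t_2-1/n$, we perform $L$ consecutive *trials*. For $0\le k<L$, the $k$th trial occupies $[S,S+v_k]$, where $S=T_j'+v_k$. Put $z=B_{T_j}$, and let $D$ be a constant to be chosen. The trial is:

- *calm* if $|m_S-z|\le Dv_k^H$ throughout the trial, an event in $\mathcal F_S$;
- *fast* if $|B-z|>Dv_k^H$ somewhere in the trial.

By the symmetry of $B-m_S$, a trial that is not calm is fast with conditional probability at least $1/2$.

Consider a calm trial. Its second half contains a number of windows of order $v_k/u$. Let $X$ count the near ones. By (15) and (16),

$$\mathbf E[X|\mathcal F_S]\ge2c_D(v_k/u)^{1-H},\qquad\mathbf E[X^2|\mathcal F_S]\le C(v_k/u)^{2-2H}.$$

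By the Paley–Zygmund inequality, $X\ge c_D(v_k/u)^{1-H}$ with conditional probability at least some $p_D>0$. We then call the trial *rich*.

A rich trial contains at least $X/q-2$ complete runs. Under properties 2 and 3, each run activates a core, and each core meets at most two runs. Since $v_k/d\ge n^{1/H}$, one rich trial gives, for large $n$,

$$N\ge c_D'\,n^{(1-H)/H}(\log n)^{-2}-1\ge n^{1-H}.\tag{17}$$

*Step 5: few trials are fast.* Suppose that more than $L/8$ of the trials following some $T_j$ are fast. With $s=T_j'-v_0$, we then have

$$\Sigma_s:=\sum_{k<L}v_k^{-H}\sup_{0\le x\le3v_k}|B_{s+x}-B_s|\ge DL/16.$$

For deterministic $s$ we have $\mathbf E\Sigma_s\le CL$. The covariance formula of fBm gives

$$|\mathbf EB_xB_{x'}|\le Cv_k^Hv_l^H\,2^{-|k-l|\min(H,1-H)},\qquad0\le x\le3v_k,\ 0\le x'\le3v_l.$$

Thus $\Sigma_s$ is a supremum of centered Gaussian variables of variance at most $CL$. For large $D$, Borell's inequality gives $\mathbf P(\Sigma_s\ge DL/16)\le e^{-cD^2L}$.

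There are at most $Cn^{3/H}$ possible values of $s$. We choose $D=D(H,A)$ so that the union of these events has probability at most $n^{-A-1}$.

*Step 6: conclusion.* Suppose that all $ML$ trials are performed. The probability that at least half are calm and none is rich is at most $(1-p_D)^{ML/2}$.

Over the trials that are not calm, the product of the factors $\frac43\,2^{-\mathbf 1_{\rm fast}}$ is a supermartingale. Hence the probability that at least half of the trials are not calm, while at most $ML/8$ are fast, is at most

$$2^{ML/8}(3/4)^{ML/2}\le e^{-ML/20}.$$

Outside these two events and the event of Step 5, some trial is rich. Together with (17) and the negligible events above, this proves the lemma. □

**A.2. Proof of Lemma 4.** (a) Put $x_1=1/(2\log n)$ and $x_{i+1}=x_i^{2a_2/a_1}$. Take $U_i=[x_{2i},2x_{2i-1}]$ for $1\le i\le M$.

The absolute value of the average of $f$ over $[x_{2i-1},2x_{2i-1}]$ is at least $x_{2i-1}^{a_2}$. Over $[x_{2i},2x_{2i}]$ it is at most $2^{a_1}x_{2i-1}^{2a_2}$. All the endpoints, lengths, gaps and differences of averages are therefore bounded below by a fixed power of $1/\log n$. This suffices for large $n$.

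(b) Travel from a minimum point of $f$ on $[0,r]$ to a maximum point, and record the first passages through equally spaced levels. After relabeling, we obtain points $y_0<\dots<y_{2M}$ at which consecutive values of $f$ differ by at least $n^{-\beta\zeta/4}/(2M)$.

By the Hölder bound, consecutive points are at least $cn^{-\zeta/2}\ge n^{-\zeta}$ apart. Take $U_i=[y_{2i-1},y_{2i}]$. The averages over its two end subintervals of length $1/n$ differ from the endpoint values by at most $n^{\beta\zeta/4-\beta}=o(n^{-\beta\zeta/4})$. Hence $U_i$ is an interval of variation. □

**A.3. Proof of Lemma 5.** Let $E_0=\{\sup_{[0,3]}|B-r\psi/4|\le r/20\}$. By (3), (4) and the Cameron–Martin inequality for shifts of symmetric sets, $\mathbf P(E_0)\ge e^{-Cr^{-1/H}}\ge s^C$. On $E_0$, the oscillation of $B$ on $[0,3]$ is at most $r/2$, and the minimum over $[0,3]$ is attained in $[0,1]$.

By (2), all increments of $B$ in $[0,3]$ over times at most $s^{5/4}$ are bounded by $s^H$, except with probability at most $Cs^{-5/4}e^{-cs^{-H/2}}$. For small $r$ this is less than $\mathbf P(E_0)/2$.

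When both events occur, a point $t\in s^{5/4}\mathbb Z\cap[0,1]$ next to the minimizer satisfies $-s^H\le B_{t+x}-B_t\le r/2$ for all $x\in[0,1]$. A union bound and stationarity of the increments give

$$\mathbf P\big(-s^H\le B\le r/2\text{ on }[0,1]\big)\ge c\,s^{5/4}e^{-Cr^{-1/H}}.$$

Adding $k(t)=s^H\psi(t/s)$ maps this set of paths into the event of the lemma. By (4), the Cameron–Martin norm of $k$ does not depend on $s$. The Cameron–Martin formula and Hölder's inequality therefore give $\mathbf P(B\in\mathcal E+k)\ge c\,\mathbf P(B\in\mathcal E)^{16/15}$ for every measurable set $\mathcal E$. Since $\frac54\cdot\frac{16}{15}=\frac43$, the lemma follows. □

## REFERENCES

[1] Bouleau, N. and Hirsch, F. (1991). *Dirichlet Forms and Analysis on Wiener Space.* de Gruyter.

[2] Butkovsky, O., Kulik, A. and Scheutzow, M. (2020). Generalized couplings and ergodic rates for SPDEs and other Markov models. *Ann. Appl. Probab.* **30**.

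[3] Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126**.

[4] Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals.* Amer. Math. Soc.

[5] Debussche, A. and Romito, M. (2014). Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* **158**.

[6] Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16**.

[7] Kac, M. (1949). On distributions of certain Wiener functionals. *Trans. Amer. Math. Soc.* **65**.

[8] Lê, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* **25**.

[9] Lifshits, M. A. (1995). *Gaussian Random Functions.* Kluwer.

[10] Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* **205**.

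[11] Monrad, D. and Rootzén, H. (1995). Small values of Gaussian processes and functional laws of the iterated logarithm. *Probab. Theory Related Fields* **101**.

[12] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[13] Sadhu, T. and Wiese, K. J. (2021). Functionals of fractional Brownian motion and the three arcsine laws. arXiv:2103.09032.

[14] Tudor, C. A. and Viens, F. G. (2007). Statistical aspects of the fractional stochastic calculus. *Ann. Statist.* **35**. arXiv:math/0609295.

[15] Zhang, H. (2026). Boundedness of the density of Wiener functionals with low regularity. arXiv:2610.33578.
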